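# The Price of Low-Order Kernels in Banach Space Classification

Claude

*Autonomous unpublished manuscript*

**Abstract**

Der and Lee showed that hard-margin classification in $L^p$, for even $p$, can be carried out with a kernel in $p$ variables. We determine how many examples are needed when the number of variables is prescribed. A rule has *order* $k\ge2$ if it sees the data points only through norms of linear combinations of at most $k$ of them. Consider data separable with small margin $\gamma$ in the unit ball of an infinite-dimensional $L^p$, $1<p<\infty$. Up to constants depending on $p$ and $k$, the minimax error of such rules from $m$ examples is $\min\{1,\gamma^{-\eta}/m\}$, where $\eta=\max\{2,\,p/(p-1),\,p/r\}$. Here $r=\lfloor k/2\rfloor$, except that $r=\lfloor (k-1)/2\rfloor$ when $p$ is an even integer greater than $k$. When $r=0$ the minimax error is $1/2$. Thus pairs of points suffice for learning for every such $p$ except $4,6,8,\dots$. We also find the worst-case exponent, for each $k$, over all norms whose $p$-th power is a polynomial, $p\ge4$. For these norms order $p/2+1$ always permits learning, while order $p/2$ fails at small margins in a suitable renorming of Hilbert space.

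## 1 Introduction

A Support Vector Machine in Hilbert space examines its data two points at a time. Der and Lee [7] extended the linear theory to uniformly smooth and uniformly convex Banach spaces, but found a kernel trick only for $L^p$ with $p$ even. There the inner product is replaced by the moment function $\int x_1\cdots x_p\,d\mu$, which examines $p$ points at a time. They doubted that a general kernel theory exists, and asked about generalization bounds, the choice of moment function, and fractional $p$.

The even case has since been developed under the name of tensor kernels [18, 19] and within reproducing kernel Banach spaces [21]. Blanco, Puerto and Rodríguez-Chía [5] treat rational exponents, but outside the even case their kernels depend on sign patterns of combinations of the whole sample. On the statistical side, a learner with unrestricted access to the data needs on the order of $\gamma^{-\max\{2,q\}}$ examples at margin $\gamma$ in $L^p$, where $q=p/(p-1)$. This goes back to Gurvits [9] and Mendelson and Schechtman [14]; see [4, 12] for recent developments. The closest lower bounds for restricted learners that we know are those of Ng [16] for rotation-invariant algorithms and of Warmuth and Vishwanathan [20] for Hilbert kernel methods. Neither applies to kernels in many variables.

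Are all $p$ variables needed? A moment tensor on $m$ points has about $m^p$ entries, so one would gladly give up the maximum-margin hyperplane for an equally accurate classifier built from smaller groups of points. We allow the learner to know the norm on the span of every $k$ points, and to use this knowledge in any way. We then find the optimal sample size, up to constants, for all $1<p<\infty$ and $k\ge 2$.

For even $p\ge4$, the order used by Der and Lee cannot be lowered even by one without a polynomial loss, and order two is useless at small margins. For all other $p$, order two suffices for learning, and a finite order attains the unrestricted rate. The Der–Lee program makes sense whenever $\|x\|^p$ is a polynomial, and we solve the worst-case problem for this class as well. The following are some values of the exponent $\eta$ in the sample size $\gamma^{-\eta}$, with $\infty$ meaning that no sample size suffices.

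| Space | $k=2$ | $3$ | $4$ | $5$ | $6$ | $7$ | $8$ |
|---|---|---|---|---|---|---|---|
| $L^{3/2}$ | 3 | 3 | 3 | 3 | 3 | 3 | 3 |
| $L^3$ | 3 | 3 | 2 | 2 | 2 | 2 | 2 |
| $L^4$ | ∞ | 4 | 2 | 2 | 2 | 2 | 2 |
| $L^7$ | 7 | 7 | 7/2 | 7/2 | 7/3 | 7/3 | 2 |
| $L^8$ | ∞ | 8 | 8 | 4 | 4 | 8/3 | 2 |
| Worst polynomial norm of degree 8 | ∞ | ∞ | ∞ | 8 | 8 | 8/3 | 2 |

Section 2 defines the order of a rule and collects two results from the literature. Section 3 reduces the problem to a shattering dimension and states the main theorems. Its subsections give the lower bounds in $L^p$, then the upper bounds, and finally the two extremal polynomial norms.

## 2 Rules of Finite Order

Let $\mathcal X$ be a real Banach space with closed unit ball $B$. In non-linear classification, $\mathcal X$ is the feature space. A vector is *$k$-sparse* if it has at most $k$ non-zero entries. The letters $c,C$ denote positive constants depending only on $p$ and $k$, and $\asymp$ denotes equality up to such constants. "Small $\gamma$" means $0<\gamma\le c$.

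**Definition 1.** *Two tuples $x,x'\in\mathcal X^n$ are $k$-equivalent if*
$$\Big\|\sum_i a_ix_i\Big\|=\Big\|\sum_i a_ix_i'\Big\|\quad\text{for every $k$-sparse }a\in\mathbb R^n .$$
*A prediction rule assigns to points $x_1,\dots,x_{m+1}$ and labels $y_1,\dots,y_m\in\{\pm1\}$ a probability of predicting $y_{m+1}=1$. It has order $k$ if this probability is unchanged when the points are replaced by a $k$-equivalent tuple.*

A labelled tuple in $B$ *has margin* $\gamma\in(0,1]$ if there are $f\in\mathcal X^*$ with $\|f\|\le1$ and $b\in\mathbb R$ such that $y_i(f(x_i)+b)\ge\gamma$ for all $i$. A distribution has margin $\gamma$ if its support does. We take distributions to be finitely supported, with no bound on the size of the support, so that questions of measurability do not arise.

Let $R_k(\mathcal X,\gamma,m)$ be the infimum, over rules of order $k$, of the supremum, over distributions of margin $\gamma$, of the probability of misclassifying a new example after $m$ independent ones. The rule may depend on $\mathcal X$, $\gamma$ and $m$.

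**Examples:**

1. *Distances and semi-inner-products.* A rule based on pairwise distances has order two. In a smooth space so does a rule based on semi-inner-products, since $\langle x,x'\rangle$ is the derivative of $\frac12\|x+\lambda x'\|^2$ at $\lambda=0$.

2. *Polynomial norms* [17, 1]. A norm is polynomial of even degree $p$ if $\|x\|^p=M(x,\dots,x)$ for a symmetric $p$-linear form $M$. We denote repeated arguments of $M$ by exponents. The classifier of [7] has order $p$. Three facts will be used:
   - By polarization, $|M|\le C$ on $B^p$.
   - By convexity of $\|\cdot\|^p$, each bilinear form $M(z^{p-2},\cdot,\cdot)$ is positive semidefinite.
   - An entry $M(x_{i_1},\dots,x_{i_p})$ with at most $k$ distinct indices is the same for $k$-equivalent tuples. Indeed, up to a multinomial factor it is a coefficient of $\|\sum a_ix_i\|^p$ restricted to those indices.

   Such spaces belong to the class studied in [7]. For $x,u\in B$ and $\varphi(\lambda)=\|x+\lambda u\|^p$, the polynomial $\varphi''$ is non-negative with leading coefficient $p(p-1)\|u\|^p$. Hence
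$$c\|u\|^p\le\int_{-1}^1(1-|\lambda|)\varphi''(\lambda)\,d\lambda=\varphi(1)+\varphi(-1)-2\varphi(0)\le C\|u\|^2,$$
which gives uniform convexity and uniform smoothness.

We need two known theorems.

**Theorem 1.** [11, 10] *Let $H\subset\{\pm1\}^N$ have VC dimension at most $d$. Join two members of $H$ if they differ in exactly one coordinate. The resulting graph has an orientation with all out-degrees at most $d$.*

**Theorem 2.** [15] *If $p\ge1$ is not an even integer, the functions $u\mapsto|a\cdot u|^p$, $a\in\mathbb R^k$, span a uniformly dense subspace of the even continuous functions on the unit sphere of $\mathbb R^k$.*

**Remark:** For such $p$, let $H:\mathbb R^k\to\mathbb R$ be even, continuous and positively homogeneous of degree $p$. Theorem 2 shows that $\int H(x_1,\dots,x_k)\,d\mu$ takes equal values on $k$-equivalent tuples in $L^p(\mu)$.

## 3 Hard-Margin Classification by Rules of Order $k$

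A *shattering family* of length $n$ is a collection of mutually $k$-equivalent tuples $x^y\in B^n$, one for each $y\in\{\pm1\}^n$, such that $x^y$ labelled by $y$ has margin $\gamma$. The points may thus move with the labels, provided a rule of order $k$ cannot see them move. Let $d_k(\mathcal X,\gamma)$ be the supremum of the lengths of such families. It is non-increasing in both $k$ and $\gamma$.

The next lemma adapts the one-inclusion argument of [11], in the form used for partial concepts in [3].

**Lemma 1.** *If $d=d_k(\mathcal X,\gamma)$ is finite, then*
$$\frac16\min\Big\{1,\frac{d-1}{m+1}\Big\}\le R_k(\mathcal X,\gamma,m)\le\frac d{m+1}.$$
*If $d=\infty$, then $R_k(\mathcal X,\gamma,m)=1/2$ for every $m$.*

*Proof.* For a $k$-equivalence class $E$ of $(m+1)$-tuples, let $H_E$ be the set of labellings that have margin $\gamma$ on some member of $E$. Its VC dimension is at most $d$. Fix an orientation from Theorem 1 for each $E$.

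The rule permutes the $m+1$ points uniformly at random and finds the class $E$ of the result. If one member of $H_E$ agrees with the known labels, the rule follows it. If two do, they form an edge, and the rule follows its head. The true labelling lies in $H_E$, and an error occurs only if an edge leaves it in the coordinate of the test point. Given the permuted labelled sample, that coordinate is uniform. This proves the upper bound.

Now take a shattering family of length $n\ge2$, and put $\theta=1/\max\{n-1,m+1\}$. Choose $y$ uniformly. Give mass $\theta$ to each $(x_i^y,y_i)$ with $i<n$, and the remaining mass to $(x_n^y,y_n)$. Given the sampled indices, the equivalence class of the sampled points does not depend on $y$. So a test index absent from the training sample is misclassified with probability $1/2$. The average error is therefore at least $\frac12(n-1)\theta(1-\theta)^m$, and $(1-\theta)^m\ge1/3$. If $d=\infty$, let $n\to\infty$ to obtain $1/2$, which a fair coin attains. ∎

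It remains to compute $d_k$.

**Theorem 3.** *Let $\mathcal X$ be an infinite-dimensional $L^p(\Omega,\mu)$, with $1<p<\infty$ and $q=p/(p-1)$, and let $k\ge2$. Put*
$$r=\begin{cases}\lfloor (k-1)/2\rfloor&\text{if $p$ is an even integer and }p>k,\\ \lfloor k/2\rfloor&\text{otherwise.}\end{cases}$$
*For small $\gamma$, we have $d_k(\mathcal X,\gamma)=\infty$ if $r=0$, and otherwise*
$$d_k(\mathcal X,\gamma)\asymp\gamma^{-\max\{2,\;q,\;p/r\}} .$$

**Theorem 4.** *Let $p=2h\ge4$ be an even integer.*

*i) For $k>h$, put*
$$\eta=\begin{cases}p&\text{if }h<k\le p-2,\\ 2p/(p-2)&\text{if }k=p-1,\\ 2&\text{if }k\ge p.\end{cases}$$
*Every space with a polynomial norm of degree $p$ satisfies $d_k(\mathcal X,\gamma)\le C\gamma^{-\eta}$. Some such space satisfies $d_k(\mathcal X,\gamma)\ge c\gamma^{-\eta}$ for small $\gamma$.*

*ii) The space $\ell_2$ has an equivalent polynomial norm of degree $p$ for which $d_h(\mathcal X,\gamma)=\infty$ for small $\gamma$.*

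In particular, for every $k$ there is a uniformly smooth and uniformly convex renorming of Hilbert space in which rules of order $k$ have minimax error $1/2$ at some positive margin, whatever the sample size.

### 3.1 Lower Bounds in $L^p$

All our examples use the following device.

**Lemma 2.** *Let $x_1,\dots,x_n\in B$ and $\|f\|\le1$ satisfy $f(x_i)\ge\gamma$ for all $i$. Suppose that, for $k$-sparse $a$, the norm $\|\sum a_ix_i\|$ does not depend on the signs of the $a_i$. Then $d_k(\mathcal X,\gamma)\ge n$.*

*Proof.* The tuples $x^y=(y_ix_i)_i$ form a shattering family. ∎

An infinite-dimensional $L^p$ contains every $\ell_p^N$ isometrically. By the Hahn–Banach theorem, we may therefore build examples on finite measure spaces.

Two examples are classical and work for all $k$. The unit vectors of $\ell_p^n$ satisfy Lemma 2 with $\gamma=n^{-1/q}$. For $p\ge2$, independent uniform signs $x_i$ satisfy it with $\gamma=n^{-1/2}$, using $f(x)=n^{-1/2}\,\mathbb E[x\sum_ix_i]$. Hence $d_k\ge c\gamma^{-\max\{2,q\}}$.

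For the exponent $p/r$ we use the BCH construction of Alon, Babai and Itai [2]. For $r=1$ it is essentially the Hadamard example of [20].

**Lemma 3.** [2] *For $n\ge2$ and $r\ge0$ there are $(2r+1)$-wise independent uniform signs $\chi_1,\dots,\chi_n$ on a finite probability space, which all equal $1$ on an event $A$ with $\mathbb P(A)\ge\frac12(2n)^{-r}$.*

*Proof.* Take distinct elements $\alpha_1,\dots,\alpha_n$ of a field $\mathbb F$ of characteristic two and size less than $2n$. For uniform $\omega\in\mathbb F_2\times\mathbb F^r$, set
$$\chi_i=(-1)^{\omega_0+\operatorname{Tr}\left(\sum_{j=1}^r\omega_j\alpha_i^{2j-1}\right)},\qquad A=\{\omega=0\}.$$
Suppose $\prod_{i\in S}\chi_i$ has non-zero mean, with $1\le|S|\le2r+1$. Then $|S|$ is even, so $|S|\le 2r$, and $\sum_{i\in S}\alpha_i^j=0$ for odd $j<2r$. By parity and squaring, the same holds for all $0\le j<2r$. This contradicts the invertibility of a Vandermonde matrix. ∎

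The functional $f(x)=\mathbb P(A)^{-1/q}\,\mathbb E[x1_A]$ has norm one. If $r=\lfloor k/2\rfloor$, any $k$ of the $\chi_i$ are independent. So Lemma 2 applies to $x_i=\chi_i$ with $\gamma=\mathbb P(A)^{1/p}\ge cn^{-r/p}$.

Now let $p=2h>k$ be even and $r=\lfloor(k-1)/2\rfloor$. There is a finitely-valued random variable $\xi$ with
$$\mathbb E\xi>0,\qquad \mathbb E\xi^3=\mathbb E\xi^5=\dots=\mathbb E\xi^{p-1}=0,\qquad \mathbb E\xi^p=1. \tag{1}$$
To find it, solve the Vandermonde system $\sum_{l=1}^hw_l\,l^{2j-1}=1_{\{j=1\}}$, $1\le j\le h$. Give the values $\pm l$ probabilities $1/p\pm\delta w_l$ for a small $\delta>0$, and rescale.

Put $x_i=\chi_i\xi_i$, where the $\xi_i$ are independent copies of $\xi$, independent of $\omega$. Expand $\mathbb E(\sum a_ix_i)^p$ for $k$-sparse $a$. Consider a monomial whose set $S$ of odd-exponent variables is non-empty.

- If some odd exponent is at least $3$, the monomial has mean zero by (1).
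- Otherwise the variables in $S$ contribute degree $|S|\le k<p$, so a variable outside $S$ must occur. Then $|S|\le k-1\le2r+1$, and the monomial has mean zero by Lemma 3.

Only even powers of the $a_i$ remain. So Lemma 2 applies with $\gamma=\mathbb P(A)^{1/p}\,\mathbb E\xi\ge cn^{-r/p}$.

In both cases $d_k(\mathcal X,cn^{-r/p})\ge n$ for all $n\ge2$. This proves the lower bounds of Theorem 3, including the case $r=0$. It also proves those of Theorem 4(i) for $k\ge p-1$.

### 3.2 Moment Functions When $p$ Is Not Even

Fix a shattering family of length $n$, let $y$ be uniform, and set
$$v=\frac1n\sum_iy_ix_i^y .$$
For an array $T$ with $s$ indices in $\{1,\dots,n\}$, write $T[y]=n^{-s}\sum y_{i_1}\cdots y_{i_s}T(i_1,\dots,i_s)$.

**Lemma 4.** *i) In any Banach space, if $\eta\ge2$ and $\mathbb E\|v\|\le Cn^{-1/\eta}$, then $n\le C'\gamma^{-\eta}$.*

*ii) If $s$ is even, $T$ does not depend on $y$, and $|T|\le C$, then $|\mathbb E\,T[y]|\le C\,(s-1)!!\,n^{-s/2}$.*

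*Proof.* Let $\bar y$ be the mean label. If both labels occur, the offset satisfies $|b|\le1$, and averaging the margin inequalities gives $\|v\|\ge\gamma-|\bar y|$. If only one label occurs, this inequality is trivial. Hence $\gamma\le\mathbb E\|v\|+n^{-1/2}$, which gives (i).

In (ii), a term has non-zero mean only if its indices can be matched in equal pairs. There are at most $(s-1)!!\,n^{s/2}$ such terms. ∎

We therefore seek arrays that are invariant under $k$-equivalence and that control $\|v\|$.

On $\Omega\times(0,\infty)$ put $d\nu=p\,t^{p-1}\,dt\,d\mu$, and define
$$\Phi(x)(\omega,t)=\operatorname{sgn}x(\omega)\;1_{\{t<|x(\omega)|\}}.$$
Then $\int_0^\infty\Phi(x)\,dt=x$, and $\int|\Phi(x)|^s\,d\nu=\|x\|_p^p$ for all $1\le s<\infty$. For even $s$, the moment function of $\Phi$ is
$$M_s(x_1,\dots,x_s)=\int_\Omega\Big(\prod_{i=1}^s\operatorname{sgn}x_i\Big)\min_i|x_i|^p\,d\mu. \tag{2}$$
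For $s=2$ this is a signed form of the generalized histogram intersection kernel [6, 13]. Level sets are also used to pass between $\ell_p$ norms in [8]. What we need from them is an inequality of Carlson's type.

**Lemma 5.** *Let $1\le s_0<p<s_1\le\infty$ and $1/p=(1-\theta)/s_0+\theta/s_1$. With a constant depending on these exponents,*
$$\Big\|\int_0^\infty V(\cdot,t)\,dt\Big\|_{L^p(\mu)}\le C\,\|V\|_{L^{s_0}(\nu)}^{1-\theta}\,\|V\|_{L^{s_1}(\nu)}^{\theta}.$$

*Proof.* Let $N_s(\omega)$ be the norm of $V(\omega,\cdot)$ in $L^s(pt^{p-1}dt)$. Hölder's inequality on $(0,\tau)$ and on $(\tau,\infty)$ gives
$$\int_0^\infty|V(\omega,t)|\,dt\le C\big(N_{s_1}\tau^{1-p/s_1}+N_{s_0}\tau^{1-p/s_0}\big).$$
Choose $\tau$ to make the two terms equal. The bound becomes $CN_{s_0}^{1-\theta}N_{s_1}^{\theta}$. Now apply Hölder's inequality in $\omega$. ∎

Suppose $p$ is not an even integer, and take $V=n^{-1}\sum_iy_i\Phi(x_i^y)$. Then $\int V\,dt=v$, $\|V\|_1\le1$ and $\|V\|_\infty\le1$.

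For even $s\le k$, the integrand in (2) is even, continuous and $p$-homogeneous. By the remark after Theorem 2, the array $T=M_s(x^y_{i_1},\dots,x^y_{i_s})$ does not depend on $y$. Also $|T|\le1$ and $T[y]=\|V\|_s^s$. So Lemma 4(ii) gives $\mathbb E\|V\|_s\le Cn^{-1/2}$ for $s=2$ and $s=2r$. Lemma 5 and Hölder's inequality in $y$ now yield the following.

| Range | $(s_0,s_1)$ | Weight | Bound on $\mathbb E\lVert v\rVert$ |
|---|---|---|---|
| $1<p<2$ | $(1,2)$ | $\theta=2/q$ | $Cn^{-1/q}$ |
| $2<p<2r$ | $(2,2r)$ | $0<\theta<1$ | $Cn^{-1/2}$ |
| $p>2r$ | $(2r,\infty)$ | $1-\theta=2r/p$ | $Cn^{-r/p}$ |

By Lemma 4(i), this proves Theorem 3 when $p$ is not even.

### 3.3 Upper Bounds for Polynomial Norms

Let $\|x\|^p=M(x^p)$ with $p=2h$, and abbreviate $x_i^y$ to $x_i$. Each array below is a bounded multiple of an average of entries of $M$ that involve at most $k$ distinct indices. It is therefore bounded and independent of $y$. In each case we show that $T[y]\ge c\|v\|^p$. If $T$ has $s$ indices, Lemma 4 then gives
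$$\mathbb E\|v\|^p\le Cn^{-s/2},\qquad n\le C\gamma^{-2p/s}. \tag{3}$$

*The case $k\ge p$.* Take $T=M(x_{i_1},\dots,x_{i_p})$. Then $s=p$ and $T[y]=\|v\|^p$.

*The case $k=p-1\ge3$.* Take $T=n^{-1}\sum_jM(x_j^2,x_{i_1},\dots,x_{i_{p-2}})$, so that $s=p-2$. The quadratic form $M(\cdot,\cdot,v^{p-2})$ is convex, and $v$ is the mean of the $y_jx_j$. Hence
$$T[y]=\frac1n\sum_jM\big((y_jx_j)^2,v^{p-2}\big)\ge M(v^p).$$

*The case $k\ge h+1$, $p\ge 4$.* Let $Z=n^{-1/2}\sum_jg_jx_j$, with independent standard Gaussians $g_j$. Take $s=2$ and
$$T(i,l)=\mathbb E_gM(Z^{p-2},x_i,x_l)=\frac{(p-3)!!}{n^{h-1}}\sum_{j_1,\dots,j_{h-1}}M(x_{j_1}^2,\dots,x_{j_{h-1}}^2,x_i,x_l).$$
The second equality is Wick's formula, and each of its terms involves at most $h+1$ indices.

Fix $y$ and put $\zeta=n^{-1/2}\sum_jy_jg_j$. Then $Z=\zeta v+Z'$, with $Z'$ independent of the standard Gaussian $\zeta$. Given $Z'$, the expression $M((\zeta v+Z')^{p-2},v,v)$ is a non-negative polynomial in $\zeta$ of degree at most $p-2$. Its coefficient of $\zeta^{p-2}$ is $\|v\|^p$. Its mean equals its Gaussian $L^1$ norm, which is at least $c\|v\|^p$ because all norms on this finite-dimensional space of polynomials are equivalent. Thus $T[y]\ge c\|v\|^p$.

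These three cases prove the upper bounds of Theorem 4.

*The case $\mathcal X=L^p$ and $3\le2r+1\le k<p$.* Take $s=2r$ and
$$T=\frac1n\sum_j\int x_j^{p-2r}\,x_{i_1}\cdots x_{i_{2r}}\,d\mu .$$
Since $p-2r$ is even and positive, Jensen's inequality gives $n^{-1}\sum_jx_j^{p-2r}\ge v^{p-2r}$ pointwise. Hence $T[y]\ge\|v\|^p$, and (3) gives the exponent $p/r$. Together with the case $k\ge p$, this completes the proof of Theorem 3. ∎

We can now say which moment function to use in the program of [7] when $p$ is not even.

**Corollary 1.** *Let $p$ not be an even integer. Assume either that $1<p<2$, $r=1$ and $\eta=q$, or that $r\ge1$ is an integer with $p>2r$ and $\eta=p/r$. Then $\Phi$ sends every sample of margin $\gamma$ in the unit ball of $L^p$ to a sample of margin $c\gamma^{\eta/2}$ in the unit ball of $L^{2r}(\nu)$.*

*For infinite-dimensional $L^p$ and small $\gamma$, this guarantee is optimal up to a constant among feature maps into the unit ball of an $L^{2r}$ space whose moment function is invariant under $2r$-equivalence.*

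*Proof.* We may assume that both labels occur. The best margin of the image is half the distance between the convex hulls of its two classes. This is the minimum of $\|V\|_{2r}$ over $V=\sum\lambda_iy_i\Phi(x_i)$, where $\lambda\ge0$ gives mass $1/2$ to each class. Every such $V$ has $\|V\|_1\le1$, $\|V\|_\infty\le1$ and $\|\int V\,dt\|_p\ge\gamma$. Lemma 5 then gives $\|V\|_{2r}\ge c\gamma^{\eta/2}$.

Suppose an invariant feature map guarantees margin $\gamma'$. With $k=2r$, it carries shattering families in $L^p$ to shattering families of margin $\gamma'$ in $L^{2r}$. Theorem 3 and (3) give $c\gamma^{-\eta}\le C(\gamma')^{-2}$. ∎

### 3.4 A Polynomial Norm That Is Extremal at Order $p-2$

The remaining lower bounds need new norms. For $a\in\ell_2$, let $|a|$ be the Euclidean norm and let $\pi_j(a)=\sum_ia_i^j$ for $j\ge2$. Each $\pi_j$ is a continuous polynomial on $\ell_2$. Write $\sigma_j$ for the elementary symmetric polynomials.

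Two elementary facts will be used. If $F$ is a convex form of even degree $p$, positive away from zero, then $F^{1/p}$ is a norm. Also, the second derivative of $|a|^p$ in a direction $b$ is at least $p|a|^{p-2}|b|^2$.

**Lemma 6.** *Let $p\ge4$ be even. On $\mathbb R\times\ell_2$, let*
$$G(t,a)=\alpha t^p+\beta t^{p-2}|a|^2+\sum_{j=3}^pt^{p-j}P_j(a),$$
*where $\alpha,\beta>0$ and each $P_j$ is a continuous $j$-homogeneous polynomial. There is a constant $L$ such that, at every point:*

*i) $G\ge\frac\alpha2t^p-L|a|^p$;*

*ii) the Hessian of $G$ either is positive semidefinite or has norm at most $L|a|^{p-2}$.*

*Proof.* At $(\pm1,0)$ the value of $G$ is $\alpha$, and its Hessian is $\operatorname{diag}(p(p-1)\alpha,\,2\beta I)$. By continuity and homogeneity there is a $K$ such that, where $|t|\ge K|a|$, we have $G\ge\alpha t^p/2$ and the Hessian is positive semidefinite. Where $|t|\le K|a|$, both $|G|$ and $t^p$ are $O(|a|^p)$, and the Hessian is $O(|a|^{p-2})$. ∎

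On $\mathbb R^n$ consider
$$U=\sigma_1\sigma_{p-1}-(p-1)\sigma_p,$$
which vanishes on $(p-2)$-sparse vectors. Put $t=\sum a_i$. Newton's identities express $\sigma_j$, independently of $n$, as a polynomial in $t,\pi_2,\dots,\pi_j$:
$$\sigma_j=\frac{t^j}{j!}-\frac{t^{j-2}\pi_2}{2(j-2)!}+(\text{lower powers of }t).$$
Hence $U(a)=G(\sum a_i,a)$, where $G$ is independent of $n$ and has the form of Lemma 6, with $\alpha=1/p!$ and $\beta=1/(2(p-2)!)$. Define
$$F_n(a)=|a|^p+\frac\delta n\,U(a). \tag{4}$$

Since $(\sum b_i)^2\le n|b|^2$, Lemma 6(ii) shows that the second derivative of $U$ in direction $b$ is at least $-L(n+1)|a|^{p-2}|b|^2$. So for $\delta=1/(2L)$ the form $F_n$ is convex. By Lemma 6(i),
$$F_n(a)\ge\frac12|a|^p+\frac{\delta\alpha}{2n}\Big(\sum_ia_i\Big)^p .$$

Thus $F_n^{1/p}$ is a norm, and it is Euclidean on $(p-2)$-sparse vectors. The functional $(\delta\alpha/2n)^{1/p}\sum a_i$ has norm at most one. Lemma 2 applies to the unit vectors, with $k=p-2$ and $\gamma=cn^{-1/p}$.

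Let $\mathcal X$ be the $\ell_p$-sum of these spaces over all $n$. Its norm is polynomial of degree $p$, since the sum of the $p$-linear forms converges by polarization and Hölder's inequality. It satisfies $d_k(\mathcal X,\gamma)\ge c\gamma^{-p}$ for $k\le p-2$ and small $\gamma$. This completes the proof of Theorem 4(i). ∎

### 3.5 A Polynomial Norm That Defeats Order $p/2$

The factor $1/n$ in (4) compensated for negative curvature involving the direction $t$, and it made the margin decay. To keep the margin constant, we need a form whose negative curvature is controlled by the $a$-component of the direction alone.

Let $p=2h\ge4$. For $0\le\varepsilon\le1$, expand formally
$$\log(1+\varepsilon w+w^2)=\varepsilon w+\sum_{j\ge2}\kappa_jw^j .$$
The $\kappa_j$ are polynomials in $\varepsilon$, and $\kappa_2=1-\varepsilon^2/2>0$. Define continuous $j$-homogeneous polynomials $G_j$ on $\mathbb R\times\ell_2$ by
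$$\sum_{j\ge0}G_j(t,a)z^j=\exp\Big(tz+\sum_{j\ge2}\kappa_j\pi_j(a)z^j\Big). \tag{5}$$
Then $\partial_tG_j=G_{j-1}$. Moreover $G_p$ has the form of Lemma 6, with $\alpha=1/p!$ and $\beta=\kappa_2/(p-2)!$.

If $a$ is finitely supported and $t=\varepsilon\sum a_i$, the series (5) equals $\prod_i(1+\varepsilon a_iz+a_i^2z^2)$. So if $a$ is supported in a set $S$ of size $h$,
$$G_p\Big(\varepsilon\sum_ia_i,\;a\Big)=\prod_{i\in S}a_i^2 , \tag{6}$$
which does not depend on signs. The next lemma supplies the curvature estimate.

**Lemma 7.** *There is an $\varepsilon>0$, depending only on $p$, for which $G_{p-2}\ge0$ and $|\nabla_aG_{p-1}|\le C\,G_{p-2}$ everywhere.*

*Proof.* Put $l=h-1$, so that $p-2=2l$. By symmetry, assume that $a_1,\dots,a_l$ are the $l$ coordinates largest in modulus, in decreasing order of modulus. Let $a'$ consist of the other coordinates. Set
$$u=t-\varepsilon\sum_{i\le l}a_i,\qquad\rho^2=u^2+|a'|^2,\qquad W=\prod_{i\le l}(a_i^2+\rho^2).$$
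We show that $|\nabla_aG_{2l+1}|\le CW$ and $G_{2l}\ge cW$. All constants in this proof are independent of $\varepsilon\in[0,1]$.

Separating the first $l$ coordinates in (5) gives, for $N\ge2l$,
$$G_N(t,a)=\sum_{J\in\{0,1,2\}^l}\varepsilon^{\#\{i:\,J_i=1\}}\;a^J\,G_{N-|J|}(u,a'), \tag{7}$$
where $a^J=\prod_{i\le l}a_i^{J_i}$ and $|J|=\sum J_i$. For each such $J$,
$$|a^J|\,\rho^{2l-|J|}=\prod_{i\le l}|a_i|^{J_i}\rho^{2-J_i}\le W. \tag{8}$$
By homogeneity, $G_j(u,a')$ is $O(\rho^j)$, and for $j\ge1$ its gradient in $(u,a')$ is $O(\rho^{j-1})$.

Differentiate (7) in $a$, with $N=2l+1$ and $t$ fixed. The derivative either lowers one entry of $J$ or falls on $G_{N-|J|}(u,a')$. In both cases (8) bounds the resulting term. Hence $|\nabla_aG_{2l+1}|\le CW$.

Next take $N=2l$. Let $Q$ be the right side of (7) with $\varepsilon$ set to zero, both in the prefactors and in the $\kappa_j$, while $u$ is held fixed. This changes each $G_j(u,a')$ by $O(\varepsilon\rho^j)$. So (8) gives
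$$|G_{2l}(t,a)-Q|\le C\varepsilon W. \tag{9}$$
Now $Q$ is the coefficient of $z^{2l}$ in $e^{uz}\prod_{i\ge1}(1+a_i^2z^2)$, that is,
$$Q=\sum_{j=0}^l\frac{u^{2j}}{(2j)!}\,\sigma_{l-j}(a_1^2,a_2^2,\dots).$$

Put $\tau_i=\sum_{i'\ge i}a_{i'}^2$. For $i\le l$, deleting any $i-1$ coordinates leaves a sum of squares at least $\tau_i$. Summing over distinct indices one at a time therefore gives $j!\,\sigma_j(a_1^2,a_2^2,\dots)\ge\tau_1\cdots\tau_j$ for $j\le l$. The $\tau_i$ are non-increasing, and $a_i^2+|a'|^2\le\tau_i$ for $i\le l$. Hence
$$W\le\prod_{i\le l}(\tau_i+u^2)\le\sum_{j=0}^l\binom lj u^{2j}\,\tau_1\cdots\tau_{l-j}\le CQ .$$
By (9), $G_{2l}\ge cW$ once $\varepsilon$ is small enough. ∎

*Proof of Theorem 4(ii).* Fix $\varepsilon$ from Lemma 7. The second derivative of $G_p$ in a direction $(\lambda,b)$ is
$$G_{p-2}\,\lambda^2+2\lambda\,\nabla_aG_{p-1}\cdot b+\nabla_a^2G_p(b,b).$$
By Lemma 7 and completion of the square in $\lambda$, this is at least
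$$-C\,G_{p-2}\,|b|^2+\nabla_a^2G_p(b,b).$$
Both $G_{p-2}=\partial_t^2G_p$ and $\nabla_a^2G_p$ are blocks of the Hessian. So in either alternative of Lemma 6(ii), the second derivative is at least $-C|a|^{p-2}|b|^2$, whatever the value of $\lambda$.

Consequently, for a large constant $D$, the form
$$F(t,a)=G_p(t,a)+D|a|^p$$
is convex and satisfies $F\ge\frac\alpha2t^p+|a|^p$. Thus $F^{1/p}$ is an equivalent polynomial norm on the Hilbert space $\mathbb R\times\ell_2$.

Let $e_i$ be the unit vectors of $\ell_2$, and put $x_i=D^{-1/p}(\varepsilon,e_i)$. By (6) and $h\ge2$, each $x_i$ has norm one. Also by (6), the norm of an $h$-sparse combination of the $x_i$ does not depend on the signs of its coefficients. The functional $f(t,a)=(\alpha/2)^{1/p}\,t$ has norm at most one, and
$$f(x_i)=\varepsilon\Big(\frac{\alpha}{2D}\Big)^{1/p}>0\quad\text{for every }i.$$
Lemma 2 therefore applies for every $n$ with the same margin. ∎

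## 4 Discussion

For separable data and small margins, we have found the sample size required by rules of each order $k\ge2$, in infinite-dimensional $L^p$ and in the worst polynomial norm of each degree. For even $p$, the order $p$ of the Der–Lee kernel is the least that attains the unrestricted rate. For other $p>2$, the least such order is the first even integer above $p$. For $1<p<2$ it is two, and the ordinary positive-definite kernel $M_2$ suffices.

The exceptional behaviour of even $p$ concerns what the norm reveals. Suppose a rule may also evaluate (2) for even $s\le k$ from the coordinates of the data. Then the argument of Section 3.2 applies to even $p>k$ as well, and gives the exponent $p/\lfloor k/2\rfloor$. The example $x_i=\chi_i$ shows that this cannot be improved, even by a rule that knows the joint distribution of every $k$ data functions.

Our bounds concern the number of examples, and the rule in Lemma 1 need not be efficient. Can every rate in Theorems 3 and 4 be attained in time polynomial in the sample size? What are the exponents when the labels are noisy? What is the least order that permits learning in the Schatten class $S_p$ for even $p$, where Theorem 4 shows that it is at most $p/2+1$?
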